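# Optimal order of local methods for first-derivative-based univariate cubic $L_1$ splines

Claude

*Autonomous unpublished manuscript*

**Abstract** Cubic $L_1$ interpolating splines are often computed on short windows of the data. We determine the order of the loss in objective value that this must cause. For the first-derivative-based functional, with arbitrary knots and free ends, the best worst-case approximation ratio of a rule that computes each slope from the $2w+1$ surrounding points lies between $1+1/(8w^2)$ and $2-\cos(\pi/(w+1))$. The same bounds hold for the Fenchel dual. The order of the lower bound persists if the rule may read its values adaptively from anywhere and is given the dual optimum. The upper bound is achieved by tapered windows. The usual sliding window, in contrast, has a worst-case ratio that does not tend to 1. More generally, for a functional built from a symmetric norm of the two end-slope residuals, other than one that decouples them, the optimal loss is equivalent to a modulus of smoothness of the norm. No such functional beats the order $w^{-2}$, and a fixed midpoint discretization with at least three nodes has order $w^{-1}$.

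**Keywords** Approximation ratio · Cubic $L_1$ spline · Fenchel duality · Local algorithm · Lower bound · Sliding window

## 1 Introduction

Consider data $(x_i,z_i)$, $i=0,\dots,n$, with $x_0<\dots<x_n$, and write

$$h_i=x_{i+1}-x_i,\qquad \Delta z_i=(z_{i+1}-z_i)/h_i .$$

A $C^1$ piecewise cubic interpolant $\mathcal Z$ with these knots is determined by its slopes $q_i=\mathcal Z'(x_i)$. Cubic $L_1$ splines choose the slopes by minimizing an $L_1$ functional, in order to suppress oscillation. The original functional is $\int|\mathcal Z''|$ [2,8]. First-derivative-based splines [9] minimize

$$\mathcal F(q)=\sum_{i=0}^{n-1}\int_{x_i}^{x_{i+1}}|\mathcal Z'(x)-\Delta z_i|\,dx. \tag{1}$$

Zhao, Fang and Lavery [18] proposed to solve a smooth geometric dual of this problem and then recover the spline by a linear program. Both steps involve all of the data at once.

Later work turned to local computation [4,5,13,17]. The *sliding window* method takes $q_i$ from the $L_1$ spline of a few points centered at $x_i$. It runs in linear time and in parallel. Yu et al. [17] compared five-point windows, seven-point windows and global splines numerically for four functionals, including a first-derivative-based one. For classical variational splines, local solutions converge exponentially fast to the global one as the window grows [6]. We know of no worst-case approximation ratio, or lower bound on it, for window methods for $L_1$ splines.

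In this paper we ask how well any local method can replace the two global steps of [18]. Let $\rho_w$ be the best worst-case ratio $\mathcal F(q)/\min\mathcal F$ of a rule that computes $q_i$ from the points with indices $i-w,\dots,i+w$. No boundary conditions are imposed. For the functional (1) we prove the following.

* For every $w\ge1$,
$$1+\frac1{8w^2}\le\rho_w\le 2-\cos\frac{\pi}{w+1}<1+\frac{\pi^2}{2(w+1)^2},$$
and the same holds for the dual problem (Theorem 4.1). The lower bound uses only equally spaced knots and allows randomization.
* A rule that reads any $k$ data values per slope loses $\Omega(k^{-2})$, even on convex data and even if it is given the exact dual solution (Theorem 3.2).
* For $w\ge 4$, the sliding window with free ends has ratio at least $\frac{w-3}{w-1}\cdot\frac{8}{3\sqrt3}$ (Theorem 3.3). The limit $8/(3\sqrt3)\approx1.54$ is already guaranteed by a one-sided divided difference.

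We also determine the order of $\rho_w-1$ for every functional built from a symmetric norm of the two end-slope residuals (Theorem 4.2). Apart from the norms that decouple the slopes, none gives an order better than $w^{-2}$. The second-derivative-based functional attains this order, while polyhedral norms give $w^{-1}$.

The closest general techniques that we know are Baker's shifting method [1] and averaging fixed horizon control [10]. They treat other problems and give ratios $1+O(1/w)$. It is also known from [10] that plain receding horizon control need not approach the optimum when the state is multidimensional. We borrow the averaging of shifted windows from these works, and the use of a smooth partition of unity from the IMS localization formula [3]. Arguing from locally indistinguishable inputs is standard in distributed computing [7]. The model of Theorem 3.2 is that of local computation algorithms [15], and its proof uses Yao's averaging principle [16].

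Section 2 sets up the model and its dual. Section 3 contains the three lower bounds. Section 4 constructs the tapered rule and proves the matching upper bounds. Section 5 discusses the scope of the results.

## 2 Optimization model

Define the residuals and the jumps of the data slope by

$$a_i=\Delta z_i-q_i,\qquad b_i=q_{i+1}-\Delta z_i,\qquad \delta_i=\Delta z_i-\Delta z_{i-1}.$$

They satisfy

$$b_{i-1}+a_i=\delta_i,\qquad i=1,\dots,n-1, \tag{2}$$

and every solution of (2) comes from exactly one $q$. We call $[x_i,x_{i+1}]$ interval $i$. On it, with $u=2(x-x_i)/h_i-1$,

$$\mathcal Z'(x)-\Delta z_i=\tfrac14\left[2(a_i+b_i)u+(b_i-a_i)(3u^2-1)\right].$$

Hence (1) equals $\sum h_i\phi_1(a_i,b_i)$ and $\int|\mathcal Z''|=\sum\phi_2(a_i,b_i)$, where

$$\phi_1(a,b)=\frac18\int_{-1}^1|2(a+b)u+(b-a)(3u^2-1)|\,du,$$

$$\phi_2(a,b)=\frac12\int_{-1}^1|a+b+3(b-a)u|\,du.$$

Both are *symmetric* norms on $\mathbb R^2$, meaning that $\phi(a,b)=\phi(b,a)$. We study the general problem

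$$\mathcal F^*=\min_q\ \mathcal F(q),\qquad \mathcal F(q)=\sum_{i=0}^{n-1}c_i\,\phi(a_i,b_i). \tag{P}$$

Here $\phi$ is a symmetric norm, and $c_i=c(h_i)$ for a fixed positive function $c$ with $c(1)=1$. The *first-derivative model* is the case $\phi=\phi_1$, $c_i=h_i$.

Two quantities attached to $\phi$ will be needed:

$$\Lambda=\max_{(a,b)\ne0}\frac{\phi(a,0)}{\phi(a,b)}\ge1,\qquad 
\mu(\tau)=\max_{(a,b)\ne0}\frac{\phi(a,(1+\tau)b)+\phi(a,(1-\tau)b)}{2\phi(a,b)}-1 .$$

The second is a variant of the usual modulus of smoothness [11] in which only one coordinate is perturbed, by a relative amount $\tau$.

**Lemma 2.1** *Let $\psi_0,\dots,\psi_{n-1}$ be seminorms on $\mathbb R^2$. Then $\min_q\sum_i\psi_i(a_i,b_i)$ is attained and equals the attained maximum of*

$$\sum_{i=1}^{n-1}\delta_iy_i\quad\text{subject to}\quad y_0=y_n=0,\quad y_ia+y_{i+1}b\le\psi_i(a,b)\ \text{ for all } i,a,b. \tag{3}$$

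*A vector $q$ and a feasible $y$ are both optimal if and only if*

$$y_ia_i+y_{i+1}b_i=\psi_i(a_i,b_i),\qquad i=0,\dots,n-1. \tag{4}$$

*Proof* By (2), $\sum\delta_iy_i=\sum(y_ia_i+y_{i+1}b_i)\le\sum\psi_i(a_i,b_i)$, with equality exactly when (4) holds. The minimum is a distance to a subspace in a finite-dimensional seminormed space, so it is attained. At a minimizer, some subgradient is orthogonal to the solutions of the homogeneous form of (2) [14, Theorem 27.4]. It therefore has the form $((y_i,y_{i+1}))_i$ with $y_0=y_n=0$. A subgradient of a seminorm is dominated by the seminorm and agrees with it at the given point. Thus $y$ is feasible and satisfies (4). □

Problem (3) with $\psi_i=c_i\phi$ will be called (D). It is the Fenchel dual of (P).

*Remark 2.1* The dual in [18] is formed before the interpolation conditions are eliminated. We do not use the explicit inequalities of [18, Theorem 3.2], because they admit points outside the domain of the conjugate function. In the notation of that paper, take $h=1$ and $(w_1,w_2,w_3)=(0,0,-1/24)$. This point satisfies (38)–(44) there. However, its pairing with the polynomial $-(t-\frac14)(t-\frac34)$ is $1/12$, while the $L_1$ norm of that polynomial on $[0,1]$ is $1/16$. By scaling, the conjugate is infinite at this point.

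**Definition 2.1** Let $w\ge1$ be an integer. A *primal rule of radius $w$* computes each $q_i$ from $n$, $i$ and the points $(x_j,z_j)$ with $|j-i|\le w$. A *dual rule of radius $w$* computes each $y_i$ from the same information and always returns a feasible point of (D). Rules may use unlimited computation and a random seed shared by all knots.

A rule has *ratio at most $\rho$* if, on every data set,

$$\mathbb E\,\mathcal F(q)\le\rho\,\mathcal F^*\qquad\text{or}\qquad \mathcal F^*\le\rho\,\mathbb E\sum\delta_iy_i,$$

respectively. The infima of these ratios over primal and dual rules are denoted by $\rho_w$ and $\rho_w^*$.

We next describe $\phi_1$. For $|\tau|\le1$, let

$$g_+(\tau)=\frac14\max_{|u|\le1}(1-u^2)(1+\tau u),\qquad g_-(\tau)=\frac{(3+\tau^2)^{3/2}}{27}.$$

Both functions are even. We have $g_+(0)=1/4$ and $g_\pm(1)=8/27$, and we put $\gamma=g_-(0)=\sqrt3/9$.

**Proposition 2.1**

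(a) *For $(a,b)\neq0$,*
$$\phi_1(a,b)=(|a|+|b|)\,g_\pm\!\left(\frac{|b|-|a|}{|a|+|b|}\right),$$
*where $g_+$ is used if $ab\ge0$ and $g_-$ if $ab\le0$.*

(b) *For $|\tau|<1$, we have $0<g_\pm''(\tau)\le g_\pm(0)(1-\tau^2)^{-3/2}$. In particular, $\phi_1$ is a strictly convex norm, it is differentiable off the axes, and $\phi_1(a,b)\ge\gamma(|a|+|b|)$.*

(c) *Let $\beta=(\sqrt{33}-5)/4$ and $\nu=\phi_1(1,-\beta)=0.2840\ldots$. Then $\phi_1(a,b)\ge\nu\max\{|a|,|b|\}$, and*
$$\nabla\phi_1(1,1)=(\tfrac14,\tfrac14),\qquad \nabla\phi_1(1,-1)=(\gamma,-\gamma),\qquad\nabla\phi_1(1,-\beta)=(\nu,0).$$

*Proof* (a) Put $s=a+b$, $d=b-a$ and $P(u)=(1-u^2)(s+du)$. The integrand defining $\phi_1$ is $|P'|$. Since $P$ has degree at most three and vanishes at $\pm1$,

$$\phi_1(a,b)=\tfrac14\Big(\max_{[-1,1]}P-\min_{[-1,1]}P\Big). \tag{5}$$

If $ab\ge0$, then $P$ has constant sign on $[-1,1]$, and (5) gives the formula with $g_+$. If $ab\le0$, then $|d|\ge|s|$, and both critical points of $P$ lie in $[-1,1]$. Their distance is $r=2\sqrt{s^2+3d^2}/(3|d|)$, and the critical values differ by $|d|r^3/2$. Hence $\phi_1=(s^2+3d^2)^{3/2}/(27d^2)$, which is the formula with $g_-$.

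(b) The maximizer $u\in[-\frac13,\frac13]$ in $g_+$ satisfies $\tau=2u/(1-3u^2)$, and $g_+'(\tau)=u(1-u^2)/4$. Therefore

$$g_+''(\tau)=\frac{(1-3u^2)^3}{8(1+3u^2)}\in\left(0,\tfrac18\right].$$

Also,

$$0<g_-''(\tau)=\frac{3+2\tau^2}{9\sqrt{3+\tau^2}}\le\gamma\left(1+\tfrac23\tau^2\right)\le\gamma(1-\tau^2)^{-3/2}.$$

The remaining claims follow from (a) and $g_\pm\ge g_\pm(0)\ge\gamma$.

(c) For $t>0$, part (a) gives

$$\phi_1(1,-t)=\frac{8(1+t+t^2)^{3/2}}{27(1+t)^2}.$$

The derivative vanishes when $2t^2+5t=1$, that is, at $t=\beta$. By convexity, $\nu=\min_b\phi_1(1,b)$. The inequality now follows from homogeneity and symmetry. The gradients follow from $g_\pm'(0)=0$ and Euler's identity. □

## 3 Derivation of the lower bounds

The first bound holds for every symmetric norm and treats primal and dual rules together.

**Theorem 3.1** *For every symmetric norm $\phi$ and every $w\ge1$,*

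$$\min\{\rho_w,\rho_w^*\}\ge1+\mu(1/w).$$

*This holds even if only data with equally spaced knots are considered.*

*Proof* Fix $(a,b)\ne0$ and an integer $M>w$. For this proof, index the knots as $x_i=i$, $-M\le i\le M$. For $\xi,\zeta\in\{0,1\}$, define a data set $D_{\xi\zeta}$ by $z_0=z_1=0$ and

$$(\delta_{-w},\delta_{-w+1},\dots,\delta_{w-1},\delta_w)=(\xi b,\ a,b,a,\dots,b,a,\ \zeta b),$$

with all other jumps zero. The middle part contains $a$ exactly $w$ times and $b$ exactly $w-1$ times. Write $\mathcal F^*_{\xi\zeta}$ for the optimal value.

*Step 1: an identity.* The bit $\xi$ affects only the values $z_j$ with $j\le-w-1$, and $\zeta$ affects only those with $j\ge w+1$. Let $\Phi_{\xi\zeta}$ be the primal or dual objective value produced by a rule of radius $w$, for a fixed seed. Each term of this objective depends on at most $2w+2$ consecutive data points. It therefore depends on at most one of the two bits, and

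$$\Phi_{00}+\Phi_{11}=\Phi_{01}+\Phi_{10}.$$

Suppose that the rule has ratio at most $\rho$. In the primal case, $\mathcal F^*\le\mathbb E\Phi\le\rho\mathcal F^*$. In the dual case, $\mathcal F^*/\rho\le\mathbb E\Phi\le\mathcal F^*$. Either way,

$$\mathcal F_{00}^*+\mathcal F_{11}^*\le\rho\,(\mathcal F_{01}^*+\mathcal F_{10}^*). \tag{6}$$

*Step 2: the right side.* In $D_{01}$ and $D_{10}$, the prescribed jumps form $w$ consecutive pairs $(a,b)$ or $(b,a)$. Assign each pair as the residual of the interval between its two knots, and assign zero to all other intervals. This solves (2), so

$$\mathcal F_{01}^*,\ \mathcal F_{10}^*\le w\,\phi(a,b).$$

*Step 3: the left side.* Take an optimal solution for $D_{\xi\zeta}$. Put $r_i=(a_i,b_i)$ if $i\equiv w-1\pmod 2$, and $r_i=(b_i,a_i)$ otherwise. By symmetry, $\sum\phi(r_i)=\mathcal F^*_{\xi\zeta}$.

There are $M-w$ intervals on each side of $[-w,w]$. We can thus choose $l\le-w-1$ and $m\ge w$ such that $\phi(r_l)$ and $\phi(r_m)$ are at most $\mathcal F^*_{\xi\zeta}/(M-w)$. By (2),

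$$\sum_{i=l}^m r_i=\big(wa,\ (w-1+\xi+\zeta)b\big)+v+v',$$

where $v$ and $v'$ lie on coordinate axes and have entries $a_l$ and $b_m$, respectively. Since $\phi(v)\le\Lambda\phi(r_l)$ and $\phi(v')\le\Lambda\phi(r_m)$, the triangle inequality gives

$$\phi\big(wa,(w-1+\xi+\zeta)b\big)\le\Big(1+\frac{2\Lambda}{M-w}\Big)\mathcal F^*_{\xi\zeta}.$$

Insert the bounds of Steps 2 and 3 into (6) and let $M\to\infty$. We obtain

$$\phi(wa,(w-1)b)+\phi(wa,(w+1)b)\le2\rho w\,\phi(a,b).$$

Dividing by $2w\phi(a,b)$ and maximizing over $(a,b)$ completes the proof. □

**Corollary 3.1** *In the first-derivative model, $\min\{\rho_w,\rho_w^*\}\ge1+1/(8w^2)$.*

*Proof* We have $g_-(t)\ge\gamma(1+t^2/2)$. For $0<\tau\le1$, Proposition 2.1 then gives

$$\phi_1(1,-1-\tau)+\phi_1(1,-1+\tau)\ge\gamma\Big[4+\frac{\tau^2}2\Big(\frac1{2+\tau}+\frac1{2-\tau}\Big)\Big]\ge4\gamma\Big(1+\frac{\tau^2}8\Big).$$

Since $\phi_1(1,-1)=2\gamma$, it follows that $\mu(\tau)\ge\tau^2/8$. □

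One might hope to do better by sampling distant points, or by first solving the dual problem globally. The next example, a parabola with one point lowered, shows that neither improves the order.

**Theorem 3.2** *Let $k\ge1$, and consider the first-derivative model with knots $x_i=i$, $0\le i\le n=8k+6$. Suppose that an algorithm computes each slope separately, from the knots, a shared random seed and at most $k$ adaptively chosen values $z_j$. Then there is a convex data set on which*

$$\mathbb E\,\mathcal F(q)\ge\Big(1+\frac1{17(8k+5)^2}\Big)\mathcal F^*.$$

*This remains true if the algorithm is also given the optimal solution of* (D), *which is unique for the data sets used.*

*Proof* Put $m=4k+3$ and $L=n-1$. Let $J$ be the set of even $j\in[2,n-2]$ with $|j-m|\ge3$. It has $2k$ elements on each side of $m$. For $j\in J$, let $D_j$ have $z_i=i^2/2$, except that $z_j=j^2/2-1/4$. Then $\delta_{j\pm1}=3/4$, $\delta_j=3/2$, and all other jumps equal 1. The data are convex, and $\sum\delta_i=L$.

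*Step 1: optimal solutions.* Define $q^*$ by the residuals

$$a_i^*=b_i^*=\begin{cases}1,& i \text{ odd and } 1\le i\le j-3,\\ 3/4,& i=j-1,\ j,\\ 1,& i\text{ even and } j+2\le i\le n-2,\\ 0,&\text{otherwise.}\end{cases}$$

They satisfy (2). By Proposition 2.1(c), $y=(0,\frac14,\dots,\frac14,0)$ is dual feasible, and (4) holds. Hence $\mathcal F^*=L/4$.

Every interior knot is an endpoint of an interval with $a_i^*=b_i^*>0$. Since $\phi_1$ is differentiable at such a residual, (4) determines $y$ uniquely. Thus all the $D_j$ have the same dual solution, and it carries no information about $j$. On the other hand,

$$q_m^*=m-\tfrac12\ \text{ if } j>m,\qquad q_m^*=m+\tfrac12\ \text{ if } j<m. \tag{7}$$

*Step 2: the cost of an error at $x_m$.* Let $q$ be arbitrary and put $e=q-q^*$. Then $b_i-a_i=e_i+e_{i+1}$, $b_0=e_1$ and $a_{n-1}=-e_{n-1}$. Consequently,

$$\sum_{i=1}^{n-2}(a_i+b_i)\ge L-|e_1|-|e_{n-1}|,\qquad \sum_{i=1}^{n-2}|b_i-a_i|\ge2|e_m|-|e_1|-|e_{n-1}|.$$

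For $0\le u\le1/10$, evaluating $P$ at $\pm u$ in (5) gives

$$\phi_1(a,b)\ge\frac{1-u^2}4\,\big(a+b+u|b-a|\big).$$

Apply this on the intervals $1,\dots,n-2$. The two end intervals cost at least $\nu(|e_1|+|e_{n-1}|)$, and $\nu>(1+u)/4$. Therefore

$$\mathcal F(q)\ge\frac{1-u^2}4\,\big(L+2u|e_m|\big). \tag{8}$$

*Step 3: averaging.* Fix the seed. Run the computation of $q_m$, answering each request for $z_i$ by $i^2/2$. At least $k$ elements of $J$ on each side of $m$ are never requested. The algorithm returns the same $q_m$ on all the corresponding $D_j$. By (7), the average of $|e_m|$ over $j\in J$ is at least $k/(4k)=1/4$.

Now take $u=1/(4L)$ in (8), and average over $j$ and the seed. The average value of $\mathcal F(q)$ is at least

$$\frac L4(1-u^2)(1+2u^2)\ge\frac L4\Big(1+\frac1{17L^2}\Big).$$

Some $D_j$ attains at least this average. □

We turn to the sliding window method of radius $w$. For $w\le i\le n-w$, it minimizes the functional for the points with indices $i-w,\dots,i+w$, with free ends, and keeps the slope at $x_i$. Ties and the remaining slopes may be handled in any way.

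**Theorem 3.3** *In the first-derivative model, the sliding window method of radius $w\ge4$ has worst-case ratio at least*

$$\frac{w-3}{w-1}\cdot\frac{8}{3\sqrt3}.$$

*This holds even for data with $2/3<h_i\le1$ and $|\Delta z_i|=1/2$.*

*Proof* Let $T=2w-1$ and $\ell=\gamma/\nu\in(2/3,1)$. We use a sawtooth with $n=MT$ intervals, whose lengths and slopes have period $T$:

$$(h_i,\Delta z_i)=\begin{cases}(\ell,\ \tfrac12),& i\bmod T\in\{0,1\},\\ (1,\ -\tfrac12),& i\bmod T\in\{2,4,\dots,T-1\},\\ (1,\ \tfrac12),& i\bmod T\in\{3,5,\dots,T-2\}.\end{cases}$$

Rising and falling segments alternate, and once per period a rising segment is split into two short intervals. The knots $i\equiv1\pmod T$ are the *split knots*. All other knots are *corners*, that is, valleys or peaks.

Let $q^+$ equal $1/2$ at every knot. Let $q^-$ equal $-1/2$ at the corners and $1/2-\beta$ at the split knots. Put $y_i=\gamma$ at valleys, $y_i=-\gamma$ at peaks and $y_i=0$ at split knots. The residuals and multipliers are as follows.

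| Interval | Residual of $q^+$ | Residual of $q^-$ | $(y_i,y_{i+1})$ |
|---|---|---|---|
| falling | $(-1,1)$ | $(0,0)$ | $(-\gamma,\gamma)$ |
| rising, length 1 | $(0,0)$ | $(1,-1)$ | $(\gamma,-\gamma)$ |
| first short | $(0,0)$ | $(1,-\beta)$ | $(\gamma,0)$ |
| second short | $(0,0)$ | $(\beta,-1)$ | $(0,-\gamma)$ |

Let $r_i$ be the nonzero residual in the row of interval $i$. Proposition 2.1(c) and symmetry give $(y_i,y_{i+1})=h_i\nabla\phi_1(r_i)$ in every row.

*Step 1: the solution in a window.* The end intervals of the window centered at $x_i$ are $i-w$ and $i+w-1$. Their indices differ by $T$, so they are of the same type. Suppose that they have length 1. Let $\hat q$ be $q^+$ if they rise and $q^-$ if they fall. Then $\hat q$ has zero residual on both.

Restrict $y$ to the window and replace its two end entries by zero. It is dual feasible for the window because $\gamma<\nu$, and it satisfies (4) with $\hat q$. Hence $\hat q$ is optimal for the window.

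Any other optimal solution satisfies (4) with the same $y$. Since $\gamma<\nu$, its residual on the first interval is zero. By strict convexity, its residual on each inner interval $j$ is a multiple of $r_j$. The first coordinate of $r_j$ is nonzero, so $q_j$ determines $q_{j+1}$. By induction, the solution agrees with $\hat q$ at $x_i$.

We have shown that the method returns

$$q_i=\Delta z_{i-w}\quad\text{whenever $x_i$ is a corner and } i-w\not\equiv0,1\pmod T. \tag{9}$$

*Step 2: the total cost.* Consider an interval $i$ outside the first and last periods, with

$$i\not\equiv0,1\quad\text{and}\quad i-w\not\equiv-1,0,1\pmod T.$$

There are at least $(M-2)(2w-6)$ such intervals. Each has length 1, and (9) applies at both of its endpoints. Consecutive intervals of length 1 have opposite slopes, so $\{q_i,q_{i+1}\}=\{-\frac12,\frac12\}$. Thus one of $a_i,b_i$ is zero and the other is $\pm1$, and the interval costs $8/27$.

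On the other hand, $\mathcal F^*\le\mathcal F(q^+)=2\gamma M(w-1)$. Let $M\to\infty$ and note that $8/(27\gamma)=8/(3\sqrt3)$. □

*Remark 3.1* Consider the three-point rule that sets $q_i$ equal to the data slope of the longest interval adjacent to $x_i$. Put $S=\sum_i\min\{h_{i-1},h_i\}|\delta_i|$. By the triangle inequality, this rule costs at most $8S/27$. By (2) and Proposition 2.1(b), $\mathcal F^*\ge\gamma S$. Its ratio is therefore at most $8/(3\sqrt3)$. In the worst case, a very wide sliding window is asymptotically no better than this rule.

## 4 Tapered model and local-to-global conversion

The failure in Theorem 3.3 is caused by the abrupt ends of the window. We now let the residuals fade out toward the ends, and we average the local solutions with the same weights.

Let $\omega_j\ge0$, $j\in\mathbb Z$, vanish outside $1\le j\le w$ and satisfy $\sum_j\omega_j=1$. For each integer $k$, consider

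$$\min_q\ \mathcal F_k(q),\qquad \mathcal F_k(q)=\sum_{i=0}^{n-1}c_i\,\phi(\omega_{i-k}a_i,\ \omega_{i+1-k}b_i).$$

Only the slopes $q_{k+1},\dots,q_{k+w}$ and the data points with indices $k,\dots,k+w+1$ occur in this problem. Lemma 2.1 applies to it, and its dual constraints force $y_i=0$ unless $k<i\le k+w$.

Let $q^{(k)}$ and $y^{(k)}$ be its primal and dual solutions of least Euclidean norm. The *tapered rule* returns

$$\bar q_i=\sum_k\omega_{i-k}\,q_i^{(k)},\qquad \bar y_i=\frac1\Theta\sum_ky_i^{(k)},$$

where

$$\Theta=\max_{(a,b)\ne0}\frac{\sum_j\phi(\omega_ja,\omega_{j+1}b)}{\phi(a,b)}.$$

**Proposition 4.1** *The maps $\bar q$ and $\bar y$ are deterministic primal and dual rules of radius $w$, and*

$$\mathcal F(\bar q)\le\Theta\sum_i\delta_i\bar y_i .$$

*In particular, both have ratio at most $\Theta$.*

*Proof* Only the problems with $i-w\le k\le i-1$ contribute at knot $i$. They use data within $w$ indices of $i$.

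Adding their dual constraints gives

$$\Theta(\bar y_ia+\bar y_{i+1}b)\le c_i\sum_k\phi(\omega_{i-k}a,\omega_{i+1-k}b)\le\Theta c_i\phi(a,b).$$

So $\bar y$ is feasible for (D).

Since the weights sum to 1, the residual of $\bar q$ on interval $i$ is

$$\sum_k\big(\omega_{i-k}a_i^{(k)},\ \omega_{i+1-k}b_i^{(k)}\big),$$

where $a_i^{(k)},b_i^{(k)}$ are the residuals of $q^{(k)}$. The triangle inequality and Lemma 2.1 yield

$$\mathcal F(\bar q)\le\sum_k\mathcal F_k(q^{(k)})=\sum_k\sum_i\delta_iy_i^{(k)}=\Theta\sum_i\delta_i\bar y_i.$$

The last assertion follows from $\sum\delta_i\bar y_i\le\mathcal F^*\le\mathcal F(\bar q)$. □

From now on we use the weights

$$\omega_j=\frac2{w+1}\sin^2\frac{\pi j}{w+1},\qquad 1\le j\le w. \tag{10}$$

The product formula for sines gives

$$\sum_j\omega_j=1,\qquad\sum_j\sqrt{\omega_j\omega_{j+1}}=\cos\frac\pi{w+1}. \tag{11}$$

To bound $\Theta$ in the first-derivative model, we use the following inequality.

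**Lemma 4.1** *For finitely supported probability vectors $p$ and $p'$, and all $a,b$,*

$$\sum_j\phi_1(p_ja,p_j'b)\le\Big(2-\sum_j\sqrt{p_jp_j'}\Big)\phi_1(a,b).$$

*Proof* Fix a closed quadrant containing $(a,b)$, and let $g$ be the corresponding function $g_\pm$. By Proposition 2.1(b), the function $g(\tau)+g(0)\sqrt{1-\tau^2}$ is concave on $[-1,1]$. By Proposition 2.1(a), its homogeneous extension to the quadrant is

$$\phi_1(a,b)+2g(0)\sqrt{|ab|}.$$

This extension is concave and positively homogeneous, hence superadditive. Therefore

$$\sum_j\phi_1(p_ja,p_j'b)\le\phi_1(a,b)+2g(0)\sqrt{|ab|}\,\Big(1-\sum_j\sqrt{p_jp_j'}\Big).$$

The last factor is nonnegative, and $2g(0)\sqrt{|ab|}\le g(0)(|a|+|b|)\le\phi_1(a,b)$. □

We can now state the main result for the splines of [18].

**Theorem 4.1** *In the first-derivative model, for every $w\ge1$ and $\rho\in\{\rho_w,\rho_w^*\}$,*

$$1+\frac1{8w^2}\le\rho\le2-\cos\frac\pi{w+1}.$$

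*The tapered rule with weights* (10) *satisfies the upper bound for all knots and data.*

*Proof* The lower bound is Corollary 3.1. Lemma 4.1 and (11) give $\Theta\le2-\cos(\pi/(w+1))$, and Proposition 4.1 applies. □

*Remark 4.1* The tapered rule reads $2w+1$ values per slope, so the order $k^{-2}$ in Theorem 3.2 is also sharp. Its five-point version has ratio at most $3/2$. By Theorem 3.3, this is better than the worst-case ratio of every sliding window with $w\ge79$. With equal weights $\omega_j=1/w$, in the manner of [1,10], Lemma 4.1 gives only $1+1/w$.

It remains to ask whether another functional could be localized more efficiently. Part (b) of the next lemma is an analogue for $\mu$ of a classical fact: no norm has a modulus of smoothness of smaller order than $\tau^2$ [11,12].

**Lemma 4.2** *Let $\phi$ be a symmetric norm.*

(a) *With the weights* (10), *$\Theta\le1+1300\,\Lambda\,(\mu(1/w)+w^{-2})$.*

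(b) *If $\phi$ is not a multiple of $|a|+|b|$, then $\inf_{w\ge1}w^2\mu(1/w)>0$.*

*Proof* Fix $(a,b)$ with $\phi(a,b)=1$, and a subgradient $(\eta,\eta')$ of $\phi$ at this point. Define

$$E(p,p')=\phi(pa,p'b)-p\eta a-p'\eta'b,\qquad f(t)=E(1,t).$$

Then $E$ is nonnegative, convex and positively homogeneous, and $f(1)=0$. In particular, $f$ is nonincreasing on $[0,1]$. Since $|\eta'b|\le\phi(0,b)\le\Lambda$, the function $f$ is $2\Lambda$-Lipschitz. Also, $\phi(a,tb)\le2\Lambda$ for $0\le t\le1$.

Put $\varepsilon=1/(2w)$ and $B=4\Lambda\mu(1/w)$. For $1/2\le t\le1$ we have $\varepsilon\le t/w$. Symmetric second differences of a convex function increase with the step, so

$$f(t+\varepsilon)+f(t-\varepsilon)-2f(t)\le2\mu(1/w)\,\phi(a,tb)\le B.$$

At $t=1$ this gives $f(1-\varepsilon)\le B$. By induction, $f(1-j\varepsilon)-f(1-(j-1)\varepsilon)\le jB$ for $1\le j\le w$. Hence

$$f(1-j\varepsilon)\le Bj^2,\qquad 0\le j\le w. \tag{12}$$

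(a) For $t\ge1/2$, apply (12) with $j=\lceil2w(1-t)\rceil$. For $t<1/2$, the Lipschitz bound gives $f(t)\le4\Lambda(1-t)^2$. In both cases,

$$f(t)\le2B+(8Bw^2+4\Lambda)(1-t)^2,\qquad0\le t\le1.$$

By symmetry, the same bound holds for $E(t,1)$. For nonnegative $p,p'$ we have $(p-p')^2\le4\max\{p,p'\}(\sqrt p-\sqrt{p'})^2$. Homogeneity therefore gives

$$E(p,p')\le2B\max\{p,p'\}+(32Bw^2+16\Lambda)(\sqrt p-\sqrt{p'})^2.$$

By (11), $\sum_j(\sqrt{\omega_j}-\sqrt{\omega_{j+1}})^2\le10/w^2$, and $\sum_j\max\{\omega_j,\omega_{j+1}\}\le2$. Thus

$$\sum_j\phi(\omega_ja,\omega_{j+1}b)-1=\sum_jE(\omega_j,\omega_{j+1})\le324B+160\Lambda w^{-2},$$

which proves (a).

(b) Taking $j=w$ in (12) gives $f(1/2)\le4\Lambda w^2\mu(1/w)$. If the infimum is zero, then $f(1/2)=0$ for every choice of $(a,b)$. Hence $t\mapsto\phi(a,tb)$ is affine on $[1/2,1]$ for all $(a,b)$. Rescaling $b$ shows that it is affine on $(0,\infty)$. Letting $t\to0$ and $t\to\infty$ identifies its coefficients, and we get

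$$\phi(a,b)=\phi(a,0)+\phi(0,b)=\phi(1,0)(|a|+|b|).\qquad\square$$

If $\phi$ is a multiple of $|a|+|b|$, then (P) splits into one problem per knot, and radius 1 suffices to solve it exactly. All other symmetric norms are covered by the following theorem.

**Theorem 4.2** *Let $\phi$ be a symmetric norm that is not a multiple of $|a|+|b|$. There are constants $C_1,C_2>0$, depending only on $\phi$, such that for all $w\ge1$ and $\rho\in\{\rho_w,\rho_w^*\}$,*

$$C_1w^{-2}\le\mu(1/w)\le\rho-1\le C_2\,\mu(1/w).$$

*The tapered rule with weights* (10) *satisfies the upper bound.*

*Proof* The first inequality is Lemma 4.2(b), and the second is Theorem 3.1. The third follows from Proposition 4.1 and Lemma 4.2(a), using the first inequality to absorb the term $w^{-2}$. □

**Corollary 4.1**

(a) *For second-derivative-based cubic $L_1$ splines, $\rho_w-1$ and $\rho_w^*-1$ are of exact order $w^{-2}$.*

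(b) *For a polyhedral symmetric norm other than a multiple of $|a|+|b|$, they are of exact order $w^{-1}$. This includes the objective obtained from* (1) *by the composite midpoint rule with a fixed number $m\ge3$ of nodes per interval, the ratio being measured in that objective.*

*Proof* (a) With $s=a+b$ and $d=b-a$, we have $\phi_2=|s|$ if $3|d|\le|s|$, and $\phi_2=(s^2+9d^2)/(6|d|)$ otherwise. The gradients of these expressions agree where they meet. Thus $\nabla\phi_2$ is locally Lipschitz away from the origin, and $\mu(\tau)=O(\tau^2)$. Since $\phi_2(1,1)=2$ and $\phi_2(1,-1)=3$, Theorem 4.2 applies.

(b) The triangle inequality gives $\mu(\tau)\le\Lambda\tau$. As in Lemma 4.2(b), some function $t\mapsto\phi(a,tb)$ is not affine on $(0,\infty)$. Being piecewise linear, it has a kink, which we can move to $t=1$ by rescaling $b$. Hence $\mu(\tau)\ge C\tau$ for some $C>0$, and Theorem 4.2 applies.

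The midpoint rule replaces $\phi_1$ by a positive multiple of

$$\sum_u\big|(1+3u)(1-u)\,a+(3u-1)(1+u)\,b\big|,$$

where the sum runs over the nodes in $(-1,1)$. This is symmetric because the nodes are, and it is a norm because a nonzero quadratic has at most two zeros. At the node $u=1-1/m$, both coefficients are nonzero. The norm therefore has a kink off the axes and is not a multiple of $|a|+|b|$. □

## 5 Concluding remarks

For first-derivative-based cubic $L_1$ splines, relative accuracy $\varepsilon$ in the objective requires, and can be reached with, $\Theta(\varepsilon^{-1/2})$ data values per slope. Knowing the solution of (D) does not reduce this order. In particular, the global dual-to-primal step cannot be replaced by an exact formula that reads a bounded number of values per slope. Working with the exact integral, as advocated in [18], has a measurable benefit: the radius needed is of order $\varepsilon^{-1/2}$, compared with $\varepsilon^{-1}$ for a fixed midpoint discretization.

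Corollary 3.1 also applies to iterative methods in which each knot starts from its own data point and communicates only with its neighbors in each iteration. To guarantee ratio $1+\varepsilon$ for (P) or (D), such a method needs at least $(8\varepsilon)^{-1/2}$ iterations. The bound does not apply to methods that solve global linear systems, such as interior-point methods.

Our results concern the value of the functional. They do not assess the visual quality of window splines, which is a separate reason for using them [13,17]. Theorem 3.3 is proved only for the first-derivative model with free window ends. The constants in Theorem 4.1 differ asymptotically by a factor of $4\pi^2$, and we have not determined whether $w^2(\rho_w-1)$ converges. The optimal order for smoother splines of higher degree, whose residual derivatives can have multiple roots, also remains open.
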